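# Quasi-Polynomial Lower Bounds under ETH for the General Scheduling Problem, Flow Time with Deadlines, and Unit Jobs in Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In the General Scheduling Problem (GSP), jobs with release dates are scheduled preemptively on one machine, and each job pays its own non-decreasing function of its completion time. We prove that, under the Exponential Time Hypothesis (ETH), GSP has no PTAS even if all numbers are written in unary. More precisely, there is a constant $\varepsilon_0>0$ such that, for every $\delta\in(0,1)$, ETH rules out a $(1+\varepsilon_0\delta)$-approximation in time $2^{O((\log L)^{2-\delta})}$, where $L$ is the unary input length.

We prove the same bound under ETH for three further problems:

- preemptive weighted flow time with hard deadlines;
- minimizing the number of late unit jobs under chain precedence constraints;
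- two-machine concurrent open shop with general costs and identical release dates.

For the last problem we also give a QPTAS, for any fixed number of machines and quasi-polynomially bounded processing times. On unary input, it therefore has a QPTAS but, under ETH, no PTAS.

## 1 Introduction

An instance of the General Scheduling Problem consists of $n$ jobs. Job $j$ has a release date $r_j$, a processing time $p_j$, and a non-decreasing cost function $f_j$ with values in $\mathbb N_0\cup\{\infty\}$. We want a preemptive single-machine schedule whose completion times $C_j$ minimize $\sum_j f_j(C_j)$.

Bansal and Pruhs [5] introduced the problem and gave an $O(\log\log P)$-approximation, where $P$ is the ratio of the largest to the smallest processing time. For quasi-polynomially bounded numbers, Antoniadis, Hoeksma, Meißner, Verschae and Wiese [1] gave a QPTAS when all release dates are equal. For arbitrary release dates and quasi-polynomially bounded processing times, Armbruster, Rohwedder and Wiese [3] gave a $(2+\varepsilon)$-approximation in quasi-polynomial time. They list the existence of a PTAS as open. We are not aware of a published lower bound for GSP beyond strong NP-hardness.

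Two expectations have guided this work. One is that a QPTAS points to a PTAS; this is the reason given in [1] for conjecturing a PTAS for the special case UFP-Cover. The other is that pseudo-polynomial algorithms are a useful intermediate goal. They were obtained in [1] for two variants of UFP-Cover, and they led to the PTAS for weighted flow time [6, 12, 2].

We show that both expectations have limits, assuming ETH. GSP does not even have a pseudo-polynomial time approximation scheme. Moreover, the QPTAS of [1] extends to a two-machine problem for which it cannot be improved to a PTAS.

### 1.1 General Scheduling Problem and UFP-Cover on trees

With identical release dates, a choice of completion times is feasible if enough work is allowed to be unfinished at each time. This gives a covering problem on a path. With arbitrary release dates there is one such condition for each time interval, and a laminar family of intervals forms a tree.

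We therefore work with *UFP-Cover on trees*. We are given a rooted tree with a demand $D_z$ at each node $z$, and a set of *tasks*. Each task has a size and covers the nodes of a path that runs towards the root. A set of tasks is a *cover* if, at each node $z$, its tasks covering $z$ have total size at least $D_z$. The goal is a cover with as few tasks as possible.

### 1.2 Our Contribution

Throughout, $L$ is the length of the input with all numbers in unary. Our lower bounds assume ETH and have the following form, for an absolute constant $\varepsilon_0>0$.

> (∗) For every $\delta\in(0,1)$, there is no $(1+\varepsilon_0\delta)$-approximation algorithm with running time $2^{O((\log L)^{2-\delta})}$.

Our main result is that GSP satisfies (∗), even if all costs lie in $\{0,1,\infty\}$. These cost functions have at most two steps. With one step per job, the problem can be solved exactly in pseudo-polynomial time [15].

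In our hard instances, a good solution selects roughly $\log L$ tasks, and each choice encodes roughly $\log L$ bits. The difficulty is to move these bits along a common path. Polynomially bounded sizes cannot carry them, because a sum of sizes has only $O(\log L)$ bits. In addition, an approximate solution can afford a few extra tasks, which would upset any precise test on sizes.

We let the size of a long task encode only its destination. Its value is encoded by the position where it ends. At the destination, a short and much larger task copies this position, and another converts it into a size that can be tested. The large sizes are reused at every destination, which keeps the numbers small. An extra task can spoil only a constant number of tests.

**Weighted flow time with deadlines.** Under ETH, (∗) holds for minimizing $\sum_j w_j(C_j-r_j)$ when every job also has a hard deadline. Hence the PTAS of [2] does not extend to deadlines.

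**Identical release dates.** Under ETH, (∗) holds for two problems in which all jobs are released at time zero. The first is minimizing the number of late unit jobs on one machine under chain precedence constraints. The second is *concurrent open shop* on two machines with costs in $\{0,1,\infty\}$. There, a job has one operation on each machine, its operations may run simultaneously, and it completes when all of them are done.

**A QPTAS for concurrent open shop.** We give a QPTAS for this problem with arbitrary non-decreasing costs, identical release dates, a fixed number of machines, and quasi-polynomially bounded processing times. Its exponent does not match (∗), and we do not prove a QPTAS for the other three problems.

Our lower bounds do not apply to weighted tardiness without deadlines, or to the single-machine problem of [1] itself.

### 1.3 Other related work

GSP with identical release dates has a polynomial-time $(4+\varepsilon)$-approximation [8]. The QPTAS of [1] builds on one for UFP-Cover on a path [13]. For chains, minimizing the number of late unit jobs is NP-hard [16], and there is an $O(\log k)$-approximation for $k$ distinct due dates [11].

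The closest earlier hardness result is the APX-hardness of priority tree cover, due to Chakrabarty, Grant and Könemann [7]. We use geometric sizes much as they use priorities. Encoding arbitrarily many priorities by sizes requires exponentially large numbers, so their result does not cover unary input. UFP-Cover on a path is W[1]-hard when parameterized by the solution size, but it has a parameterized approximation scheme [9].

Compressing a constraint system by grouping and routing goes back to Marx [17]. Bafna, Karthik and Minzer [4] proved near-optimal parameterized lower bounds with a constant gap. We need roughly as many variables as there are bits per variable, and we give an elementary proof for this range. It uses two-phase routing [19] and expander replacement [18].

## 2 Hard instances of UFP-Cover on trees

We use ETH in the form that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ [14]. We also use Dinur's quasi-linear PCP theorem, in its standard bounded-degree form.

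**Lemma 1** ([10]). *There are constants $d$, $\gamma_0>0$, a finite alphabet $\Sigma$, and a polynomial-time algorithm with the following property. It maps a 3-SAT formula with $s$ clauses to a system of binary constraints over $\Sigma$ with $n_0\le s(\log s)^{O(1)}$ variables, each in at most $d$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment violates at least $\gamma_0n_0$ constraints.*

By taking disjoint copies, we assume $n_0\ge s$. We also assume that each single constraint is satisfiable, since otherwise the formula can be rejected at once.

### 2.1 Systems with few inequalities

An *inequality system* has a set $V$ of variables with values $a_v\in\{0,\dots,N\}$, and $K$ constraints of the form
$$h(a_v)+h'(a_w)\ge N.$$
Here $h,h':\{0,\dots,N\}\to\{0,\dots,N\}$ are given by tables and may depend on the constraint. Each variable occurs at least once and at most $\Delta$ times, where $\Delta$ is an absolute constant fixed in the next proof. In particular, $|V|\le 2K$.

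**Lemma 2.** *There is a constant $\gamma\in(0,1]$ such that the following holds for every fixed integer $\ell\ge1$ and all large $n_0$. A system from Lemma 1 can be transformed, in time polynomial in $n_0$ and $N$, into an inequality system with*
$$K+\log N=O\big(n_0^{(\ell+1)/(2\ell+1)}\big).$$
*If the formula is satisfiable, so is the new system. Otherwise every assignment violates at least $\gamma K/\ell$ constraints.*

*Proof.* Let $q$ be the least integer with $q^{2\ell+1}\ge n_0$, and let $k=q^\ell$. For large $n_0$ we have $k^2q\le2n_0$. Distribute the variables among $k$ *boxes*, indexed by $[q]^\ell$, with at most $kq$ variables in each.

View each constraint as a *packet* from the box $x$ of its first variable to the box $y$ of its second. The packets form a bipartite multigraph of maximum degree at most $dkq$. By König's theorem, it has a proper edge coloring with $dkq$ colors. Assign $dq$ colors to each $z\in[q]^\ell$, and call $z$ the *middle point* of the packets with these colors. Then at most $dq$ packets share a pair $(x,z)$, and at most $dq$ share a pair $(z,y)$.

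Consider a network with layers $0,\dots,2\ell$, each a copy of $[q]^\ell$. A packet travels from $x$ to $z$ by replacing the digits in order, one per layer. It then travels from $z$ to $y$ in the same way. The network has $2\ell kq$ links. In the first half, a node determines $\ell$ of the $2\ell$ digits of $(x,z)$, and a link determines $\ell+1$ of them. The second half is symmetric. Hence at most $dkq$ packets use a node, and at most $dk$ use a link.

Create one variable for each box, shared by layers $0$ and $2\ell$. Its value is an assignment to the variables of the box. Create one variable for each node of the other layers. Its value gives a satisfying pair of symbols for every packet through the node.

For each link, require its two ends to agree on all packets using it. On a first link we compare first symbols with the box, and on a last link we compare second symbols. Each such constraint has the form $\varphi(a_v)=\psi(a_w)$. All domains and ranges have size at most $N+1:=|\Sigma|^{2dkq}$. After numbering the values, with repetitions in the domains if needed, $\varphi$ and $\psi$ map $\{0,\dots,N\}$ to itself.

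A satisfying assignment of the original system extends to the new one. Conversely, if the box values violate an original constraint, then some link on the route of its packet is violated. So for an unsatisfiable formula, every assignment violates at least $\gamma_0n_0/(dk)\ge\gamma_0kq/(2d)$ links.

Next, replace each variable by one copy per occurrence. Join its copies by equality constraints along a bounded-degree multigraph in which every set $S$ of at most half the copies has at least $2|S|$ outgoing edges. Explicit expanders with parallel edges have this property. Suppose that $t$ copies differ from the most frequent value. Resetting them to this value repairs at least $t$ equalities and breaks at most $t$ other constraints. Hence the minimum number of violated constraints does not decrease.

Finally, replace each constraint $\varphi(a_v)=\psi(a_w)$ by
$$\varphi(a_v)+(N-\psi(a_w))\ge N\qquad\text{and}\qquad(N-\varphi(a_v))+\psi(a_w)\ge N.$$
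Now the number of occurrences of a variable and the ratio $K/(\ell kq)$ are both bounded by absolute constants. The lemma follows. ∎

**Definition 3.** A minimization problem has a *gap reduction* if the following holds for every fixed $\eta\in(0,1]$. An inequality system can be mapped, in time $K^{O(K)}N^{O(1)}$, to a unary instance and a number $\Phi$ such that:

1. if the system is satisfiable, the optimum is at most $(1+\eta/3)\Phi$;
2. if the optimum is at most $(1+\eta)\Phi$, some assignment violates at most $40\Delta\eta K$ constraints.

**Lemma 4.** *Under ETH, every problem with a gap reduction satisfies (∗), with $\varepsilon_0=\gamma/(480\Delta)$.*

*Proof.* Given $\delta$, let $\ell=\lceil1/\delta\rceil\le2/\delta$ and $\eta=\gamma/(80\Delta\ell)$. Then $\varepsilon_0\delta\le\eta/3$. Apply Lemmas 1 and 2 and the gap reduction to a formula.

If the formula is satisfiable, a $(1+\varepsilon_0\delta)$-approximate solution costs at most $(1+\eta/3)^2\Phi\le(1+\eta)\Phi$. Otherwise no solution is this cheap, because $40\Delta\eta K<\gamma K/\ell$. So such an approximation decides the formula.

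With $\alpha=(\ell+1)/(2\ell+1)$, the reduction takes time $2^{O(n_0^\alpha\log n_0)}$, and this also bounds $L$. Since $\delta(\ell+1)>1$, we have $\alpha(2-\delta)<1$. An algorithm contradicting (∗) would thus decide the formula in time $2^{o(s)}$. ∎

### 2.2 Families, gates and handovers

Fix an inequality system and number its constraints $c=1,\dots,K$. Each variable $v$ has two *literals*: $v^+$ with value $a_v$, and $v^-$ with value $N-a_v$.

We first make the constraints monotone. For a constraint $h(a_v)+h'(a_w)\ge N$, let $x_1,\dots,x_4$ be the values of its four literals $v^+,v^-,w^+,w^-$. Define
$$g_1(x)=h(x)+Nx,\qquad g_3(x)=h'(x)+Nx,\qquad g_2(x)=g_4(x)=Nx.$$
These functions are non-decreasing and take values in $[0,2N^2]$. The constraint is equivalent to
$$g_1(x_1)+g_2(x_2)+g_3(x_3)+g_4(x_4)\ge 2N^2+N.\tag{1}$$

**Sizes.** Let
$$B=1000\Delta K,\qquad u=B^{2K+1},\qquad H=8N^2u.$$
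Tasks come in *families*. Each family has one task for each *label* $x\in\{0,\dots,N\}$. The size of a task is the *base size* of its family plus a *bonus*. In the table, $i$ ranges over $1,\dots,4$.

| Family | Base size | Bonus for label $x$ |
|---|---|---|
| sources $S^+,S^-$ of variable $v$ | $B^4H,\ B^3H$ | $u(N-x)$ |
| relays $R^+,R^-$ of variable $v$ | $B^2H,\ BH$ | $0$ |
| wire $W_i$ of constraint $c$ | $(11-i)B^c$ | $0$ |
| relay $R_i$ of constraint $c$ | $B^iH$ | $0$ |
| sink $T_i$ of constraint $c$ | $B^{4+i}H$ | $u\,g_i(x)$ |

The wire $W_i$ of $c$ belongs to the $i$-th literal of $c$. There are $F=4|V|+12K\le20K$ families. Every task has size at most twice its base size.

**Paths.** A *gadget* is a path, read towards the root, in which *gates* and *handovers* alternate. It begins and ends with a gate. A gate is a single node. A handover consists of $N$ nodes, numbered $1,\dots,N$.

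In each handover, one family ends and one or more families start.

- An ending task with label $x$ covers nodes $1,\dots,x$ and goes no further. For $x=0$, it ends at the preceding gate.
- A starting task with label $x$ covers nodes $x+1,\dots,N$ and continues. For $x=N$, it starts at the following gate.

The gadget of variable $v$ has four handovers, in this order:
$$S^+\to R^+,\qquad S^-\to R^-,\qquad R^+\to\text{all wires of }v^+,\qquad R^-\to\text{all wires of }v^-.$$
Its sources start at its first gate.

The gadget of constraint $c$ has eight handovers. First come $W_i\to R_i$ for $i=1,\dots,4$, and then $R_i\to T_i$ for $i=1,\dots,4$. Its sinks end at its last gate.

The *trunk* consists, from bottom to top, of the gadgets of constraints $K,K-1,\dots,1$, followed by a root of demand zero. The last gate of each variable gadget is a child of the lowest trunk node. This determines the tree and all paths.

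**Demands.** A family is *native* to a gadget if it starts or ends there. A gate is covered either by all tasks of a family or by none. A family *passes* a handover if it covers both adjacent gates.

- The demand of a gate is the total base size of the native families covering it. We add a *surplus* of $uN$ at the first gate of each variable gadget, and of $u(2N^2+N)$ at the last gate of each constraint gadget.
- The demand of a handover node is the total base size of the passing native families, plus a *threshold*. The threshold is the minimum of the base size of the ending family and the total base size of the starting families.

In a handover where wires start or end, the threshold is the total base size of these wires. In every other handover it is at least $H$. The instance has unary size $K^{O(K)}N^{O(1)}$.

**Lemma 5.** *If the system is satisfiable, there is a cover with $F$ tasks.*

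*Proof.* Every family is associated with one literal. From each family, select the task whose label is the value of this literal. In each handover, the ending and starting tasks then have the same label. So each of its nodes is covered by the ending task or by all starting tasks, which supplies the threshold. The remaining demands, apart from the surpluses, are met by base sizes. The source bonuses of a variable sum to $uN$, and the sink bonuses of a constraint meet their surplus by (1). ∎

### 2.3 Decoding a small cover

Let $X$ be a cover with fewer than $B/10$ tasks. The only non-native tasks in the gadget of $c$ are wires of constraints $c'<c$, each of size at most $10B^{c-1}$. Variable gadgets have no non-native tasks. Hence the following two properties hold.

- **(N1)** The wires in $X$ have total size less than $u$.
- **(N2)** In the gadget of constraint $c$, the non-native tasks of $X$ have total size less than $B^c$. In a variable gadget, their total size is less than the base size of any native wire.

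**Lemma 6.** *$X$ contains a task from every source, relay and sink family. It contains at least four wire tasks of every constraint.*

*Proof.* Let $A$ be a source, relay or sink family with base size $b$. If $A$ lies in a variable gadget, consider the gate just before the handover where $A$ ends. Otherwise consider the gate just after the handover where $A$ starts. This gate has demand at least $b$, and every other family covering it has base size at most $b/B$. Without $A$, the gate receives less than $(B/10)(2b/B)<b$.

The first gate of the gadget of $c$ has demand $34B^c$. By (N2), three wires of $c$ and the non-native tasks supply less than $31B^c$. ∎

Call a constraint *exact* if $X$ contains exactly four of its wire tasks and exactly one task from each of its relay and sink families.

**Lemma 7.** *If $c$ is exact, then $X$ contains exactly one task from each wire family of $c$.*

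*Proof.* For $i\le4$, consider the gate before the $i$-th handover. The relays covering it supply exactly their base sizes. By (N2) and integrality, the selected wires of $c$ with index at least $i$ have total size at least $34$, $24$, $15$ and $7$ times $B^c$, for $i=1,2,3,4$ respectively.

For $i=2,3,4$, this requires at least three, two and one tasks. So when the four selected wires are sorted by index, the $j$-th has index at least $j$. Its size is thus at most $(11-j)B^c$. Their total size is at least $34B^c$, so equality holds for every $j$. ∎

**Lemma 8.** *Suppose that $X$ contains exactly one task from each native family of a gadget.*

1. *In each handover of the gadget, every starting label is at most the ending label.*
2. *In a variable gadget, the source labels sum to at most $N$. In a constraint gadget, the sink labels satisfy (1).*

*Proof.* Suppose that the ending label $x$ is smaller than some starting label. Then neither of these two tasks covers node $x+1$.

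If wires start or end in this handover, the passing native families are relays and wires, which have no bonus. So the native tasks fall short at node $x+1$ by at least the size of one native wire. By (N2), the other tasks cannot make up for this.

Otherwise the whole threshold, which is at least $H$, must come from bonuses and non-native tasks. At most three passing families have a bonus. By (N1), the available amount is less than $6N^2u+u<H$. This proves the first claim.

At the gate with a surplus, the bonuses and the surplus are multiples of $u$, while the non-native tasks supply less than $u$. So the bonuses alone meet the surplus. This is the second claim. ∎

**Lemma 9.** *Let $\eta\le1$. If some cover has at most $(1+\eta)F$ tasks, then some assignment violates at most $40\Delta\eta K$ constraints.*

*Proof.* Such a cover $X$ has at most $40K<B/10$ tasks. Form one group with quota one for each source, relay and sink family. Form one group with quota four for the wires of each constraint. The quotas sum to $F$, and $X$ meets all of them by Lemma 6. Hence at most $\eta F$ groups exceed their quota.

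Call a variable *good* if its own four groups do not exceed their quota and all constraints containing it are exact. For a good variable $v$, let $a_v$ be the selected label of $S^+$. Give the other variables arbitrary values.

Suppose that both variables of a constraint $c$ are good. By Lemma 7, Lemma 8 applies to their gadgets and to the gadget of $c$. Each source label is at most the value of its literal. Labels do not increase from source to relay, wire, relay and sink. So each sink label is at most the value of its literal. The sink labels satisfy (1) and the functions $g_i$ are non-decreasing, so the assignment satisfies $c$.

A group above its quota prevents at most two variables from being good. It therefore affects at most $2\Delta$ constraints. In total, at most $2\Delta\eta F\le40\Delta\eta K$ constraints are violated. ∎

## 3 GSP with arbitrary release dates

We now turn the tree into a laminar family of time intervals. For a task $j$, let $p_j$ be its size, $z(j)$ its lowest node, and $z^+(j)$ the parent of its highest node. Let $\Lambda$ be the total size of all tasks.

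### 3.1 From the tree to a single machine

Each node $z$ has a parameter $\lambda_z\ge0$, to be chosen later. We define its time interval $I_z$ recursively. From left to right, it consists of:

1. a *slot* of length $p_j$ for each task $j$ with $z(j)=z$;
2. a *pause* of length $\lambda_z$;
3. the intervals of the children of $z$;
4. a *spare part* of length $\Lambda+\sum_{y\text{ child of }z}D_y$.

The interval of the root starts at time zero. The following jobs *belong* to $z$.

- Each task $j$ with $z(j)=z$ is a job of length $p_j$. It is released at the start of its slot, and its deadline is the end of $I_{z^+(j)}$.
- If $\lambda_z>0$, there is a job of length $\lambda_z$ whose time window is the pause.
- There is a *filler* of length $\Lambda+D_z$ whose time window is $I_z$.

By induction from the leaves, the jobs belonging to the subtree of $z$ have total length
$$|I_z|+D_z.\tag{2}$$

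**Lemma 10.**

1. *For every cover $X$, some schedule meets all deadlines and runs each task outside $X$ in its slot.*
2. *In every schedule that meets all deadlines, the tasks $j$ that complete after the end of $I_{z(j)}$ form a cover.*

*Proof.* For the first claim, run the tasks outside $X$ in their slots and the pause jobs in their pauses. Run each $j\in X$ in the spare part of $I_{z^+(j)}$. This part is long enough and comes after the release of $j$.

Now insert the fillers from the leaves upwards. When we reach $z$, the interval $I_z$ contains only jobs belonging to its subtree. The tasks of $X$ that cover $z$ belong to this subtree but run after $I_z$, and their total length is at least $D_z$. By (2), the filler of $z$ fits into the idle time of $I_z$.

For the second claim, fix $z$. All jobs belonging to its subtree are released within $I_z$. By (2), those unfinished at the end of $I_z$ have total length at least $D_z$. Each of them has its deadline after $I_z$, so it is a task $j$ for which $z^+(j)$ is a proper ancestor of $z$. Such a task covers $z$ and completes after the end of $I_{z(j)}$. ∎

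**Theorem 11.** *Under ETH, GSP satisfies (∗), even if all costs lie in $\{0,1,\infty\}$. In particular, it has no pseudo-polynomial time approximation scheme.*

*Proof.* Set all $\lambda_z=0$. Every job costs $\infty$ after its deadline. Up to its deadline, a task costs $1$ if it completes after its slot. All other costs are zero. By Lemma 10, the optimal cost equals the size of a minimum cover. Lemmas 5 and 9 give a gap reduction with $\Phi=F$, and Lemma 4 applies. ∎

### 3.2 Weighted flow time with deadlines

With linear costs, a task could be delayed over part of its path for part of the price. We use the pauses to make every useful delay cost almost the full price.

**Theorem 12.** *Under ETH, preemptive weighted flow time on one machine with release dates and hard deadlines satisfies (∗).*

*Proof.* Call the trunk *part* $0$. Number the variable gadgets as parts $1,\dots,|V|$, in the order of their time intervals. Only the lowest node of each part gets a pause. Let $n$ be the resulting number of jobs, $Z$ the total length of all slots and spare parts, and $Q=\lceil12/\eta\rceil$. The pause of part $v$ has length
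$$\lambda^{(v)}=nZQ^{|V|+1-v}.$$
Let $Y=nQ\lambda^{(0)}$. A task starting in part $v$ gets the integer weight $Y/\lambda^{(v)}$. All other jobs get weight one.

Consider a task $j$ starting in part $v$. Its slot lies before pause $v$ and after all pauses of smaller index. Also, $I_{z(j)}$ contains pause $v$. Hence $j$ costs at least $Y$ if it completes after $I_{z(j)}$. In every feasible schedule, its flow time is at most
$$Z+\sum_{v'\ge v}\lambda^{(v')}\le(1+2/Q)\lambda^{(v)},$$
so it costs at most $(1+2/Q)Y$. If it runs in its slot, its flow time is at most $Z$ and its cost is at most $Y/(nQ)$.

The time horizon has length at most $2\lambda^{(0)}$. Thus each filler or pause job costs at most $2Y/(nQ)$.

Let $k\ge1$ be the size of a minimum cover. By Lemma 10, the optimal weighted flow time is at least $kY$ and at most
$$k(1+2/Q)Y+2Y/Q\le(1+\eta/3)kY.$$
For fixed $\eta$, all numbers are at most $K^{O(K)}N^{O(1)}$. Lemmas 5 and 9 give a gap reduction with $\Phi=FY$. ∎

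## 4 Identical release dates

Release dates served to keep the variable gadgets apart. We now replace them, first by a second machine and then by chains.

### 4.1 Two machines

**Theorem 13.** *Under ETH, concurrent open shop with two machines, identical release dates, and costs in $\{0,1,\infty\}$ satisfies (∗).*

*Proof.* Number the variables $v=1,\dots,|V|$. Form one path from their gadgets, in this order, followed by the trunk. Each task gets a size for each of two *resources*. Both equal its old size, except that a wire of variable $v$ has size $B^v$ for resource 1.

Variable gadgets demand only resource 1. Their demands are computed by the rules of Section 2.2, using the new wire sizes. The trunk demands only resource 2 and keeps its old demands.

The non-native tasks in the gadget of $v$ are wires of earlier variables. Their sizes for resource 1 are at most $B^{v-1}$, so (N2) holds. Since $|V|\le2K$, property (N1) holds for both resources. Hence the proofs of Lemmas 5–9 apply unchanged, with sizes in each gadget read in the resource that it demands.

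Number the nodes of the path $z=1,2,\dots$, and let $D^i_z$ be the demand of $z$ for resource $i$, with $D_0^i=0$. Let $\Lambda$ be the sum of all sizes and demands. Each task $j$ becomes a job whose processing times are its two sizes. It costs $0$ up to time $z(j)\Lambda$, then $1$ up to time $z^+(j)\Lambda$, and $\infty$ afterwards.

For each node $z$, add a cost-free filler with hard deadline $z\Lambda$. Its processing time on machine $i$ is
$$\Lambda+D^i_z-D^i_{z-1}-\sum_{j:\,z(j)=z}p_j^i\ \ge0.$$
The fillers $1,\dots,z$ and the tasks with $z(j)\le z$ then put a load of exactly
$$z\Lambda+D_z^i\tag{3}$$
on machine $i$.

Given a set $X$ of tasks, assign deadline $z^+(j)\Lambda$ to each $j\in X$, and $z(j)\Lambda$ to each other task. The load due by time $z\Lambda$ is (3) minus the sizes of the tasks in $X$ that cover $z$. Earliest-deadline-first therefore meets all these deadlines if $X$ is a cover, and no schedule does otherwise. So the optimal cost equals the size of a minimum cover. We obtain a gap reduction with $\Phi=F$. ∎

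### 4.2 Unit jobs in chains

**Theorem 14.** *Under ETH, minimizing the number of late jobs on one machine with unit processing times, identical release dates, and chain precedence constraints satisfies (∗).*

*Proof.* We first define a covering problem in which tasks are selected in *bundles*. The path has one gate of demand $u$ for each variable, followed by the trunk. For each variable $v$ and value $a$, there is a bundle containing:

- a task of size $u$ that covers only the gate of $v$;
- from each wire family of $v$, the task whose label is the value of its literal when $a_v=a$. It now starts at the gate of $v$ and ends where it did before.

Each relay or sink task of the trunk forms a bundle by itself. All tasks in a bundle start at the same node. Let $\Phi=|V|+8K\le10K$. As in Lemma 5, a satisfying assignment gives a cover with $\Phi$ bundles.

Conversely, consider a cover with at most $(1+\eta)\Phi$ bundles. It has at most $20K(2\Delta+1)<B/10$ tasks, so (N1) and (N2) hold. By (N1), it contains a bundle of each variable. By the proof of Lemma 6, it contains a task from each relay and sink family. Thus at most $\eta\Phi$ of these variables and families contribute more than one bundle.

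Give each variable the value of one of its selected bundles. Suppose that the two variables and the eight relay and sink families of a constraint contribute one bundle each. Then each of its wire families contributes exactly one task, labeled with the value of its literal. By Lemma 8 and monotonicity of the $g_i$, the constraint is satisfied. So at most $\Delta\eta\Phi\le10\Delta\eta K$ constraints are violated.

We now build the schedule instance. Multiply all sizes and demands by $\mu=2\Phi+1$. Define $\Lambda$ and the fillers as in Theorem 13, for a single machine. Split the filler of $z$ into unit jobs with due date $z\Lambda$, each forming its own chain.

Each bundle becomes one chain. A task $j$ contributes $p_j$ unit jobs with due date $z^+(j)\Lambda$, and the chain is ordered by non-decreasing due date. We then lower the due date of its last job to $z\Lambda$, where $z$ is the node at which the bundle starts.

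Given a cover, assign to the jobs of each task $j$ the target time $z^+(j)\Lambda$ if its bundle is selected, and $z(j)\Lambda$ otherwise. Fillers use their due dates as targets. Targets are non-decreasing along each chain, so we can schedule the jobs in order of their targets. By (3), all targets are met. Only the last jobs of selected bundles can be late.

Now take a schedule with $k\le2\Phi$ late jobs. Select the at most $k$ bundles whose last job is late. Fix a node $z$, and consider the fillers up to $z$ and the bundles starting at or before $z$. By (3), at least $D_z$ of their unit jobs are unfinished at time $z\Lambda$.

At most $k$ of these jobs are late. Each of the others has a due date after $z\Lambda$, so it belongs to a task covering $z$. The last job of its chain is unfinished too and is due by $z\Lambda$, so its bundle is selected. Hence $z$ receives at least $D_z-k>D_z-\mu$. All sizes and demands are multiples of $\mu$, so the selected bundles form a cover. This gives a gap reduction. ∎

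## 5 QPTAS for concurrent open shop

Fix the number $m$ of machines and $\varepsilon\in(0,1]$. All jobs are released at time zero. Job $j$ has a vector $p_j\in\mathbb N_0^m$ of processing times. Let $P^i$ be the load of machine $i$, and let $T=\max_iP^i$. By earliest-deadline-first, deadlines $C_j\in\{0,\dots,T\}$ can be met if and only if
$$\sum_{j:\,C_j>t}p_j^i\ge P^i-t\qquad\text{for all $i$ and all integers }0\le t<T.\tag{4}$$

We use two ideas from [13, 1]: splitting jobs by cost, and repairing rounded profiles with the intervals that reach furthest. Our counters play the role of the artificial rays in [3].

### 5.1 Splitting jobs into items

An *item* has a size vector, a start time, and a list of *options*. Each option has an end time and a cost. A solution chooses one option per item. The item then contributes its size to every time in $[\text{start},\text{end})$, and the contributions must meet given demand vectors.

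**Lemma 15.** *By trying $(nT)^{O(1)}$ possibilities and losing a factor $1+O(\varepsilon)$, we can reduce to an item instance with the following properties. Options of cost zero cover no time. The items fall into $(\log nT)^{O(1)}$ types. Within a type, sizes differ by a factor of at most two in each coordinate, and positive costs differ by a factor of at most $R=O_\varepsilon(1)$.*

*Proof.* We may assume that $f_j(0)=0$ and that the optimum is finite. We can test for optimum zero using (4). Otherwise, guess the largest job cost $\phi$ in an optimal solution, and forbid larger costs. Round each positive cost up to the form $(\varepsilon\phi/n)(1+\varepsilon)^k$ with $k\ge0$. This loses a factor $1+2\varepsilon$. Scale so that the positive costs are $(1+\varepsilon)^k$, where $k=O_\varepsilon(\log n)$.

Let $e_{j,k}\le T$ be the latest allowed completion time of $j$ with cost at most $(1+\varepsilon)^k$. Let $e_{j,-1}$ be the latest with cost zero. Subtract the free contribution of $j$ on $[0,e_{j,-1})$ from the demands in (4).

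Divide the exponents into bands of $\kappa=\lceil\varepsilon^{-2}\rceil$ consecutive values, with a random offset. For each job $j$ and each band with least exponent $k_0$, create an item of size $p_j$ that starts at $e_{j,k_0-1}$. It has an empty option of cost zero. For each $k$ in the band, it has an option with end $e_{j,k}$ and cost $(1+\varepsilon)^k$.

The items of a job cover disjoint intervals. An item solution therefore gives feasible deadlines of no larger cost: for each job, take the latest end of a chosen paid option, or $e_{j,-1}$ if there is none.

Conversely, a job of cost $(1+\varepsilon)^k$ can use option $k$ in its band and the last option of each lower band. Its expected extra cost is at most
$$\frac1\kappa\sum_{i\ge1}(1+\varepsilon)^{k-i}\le\varepsilon(1+\varepsilon)^k.$$
We try all offsets. The type of an item consists of its band and the values $\lfloor\log_2p_j^i\rfloor$, with a separate symbol for zero. The lemma holds with $R=(1+\varepsilon)^\kappa$. ∎

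### 5.2 Left and right subproblems

A subproblem has an interval $[a,b)$ with demands, items whose starts and ends lie in $[a,b]$, and a list of *counters*. Each counter has a demand vector that must also be met. An option may be *linked* to counters. If it is chosen, the item contributes its size to each of them. We maintain that linked options end at $b$. Initially there are no counters.

Let $\beta=\varepsilon/(R\lceil\log_2 2T\rceil)$. If $b-a\ge2$, we split at $M=\lfloor(a+b)/2\rfloor$. Items starting at or after $M$ go to the right subproblem. An item starting before $M$ is a *candidate* if some option ends after $M$. All remaining items go to the left.

For each type, sort the candidates by non-increasing latest end. Guess a prefix of this order and at most $1/\beta$ *marks* in $(M,b]$.

- A candidate in the prefix goes to the right, with start $M$. It keeps only its options ending after $M$. We subtract its size from the demands between its old start and $M$.
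- Every other candidate goes to the left. Each option with end $e>M$ is shortened to end at $M$ and keeps its links. If its type has a mark at most $e$, the option is also linked to a new counter, associated with this type and the largest such mark.

Guess a demand for each new counter, and subtract it from the demands between $M$ and its mark. Also guess a division of the demand of each old counter between the two sides. Any feasible solutions of the two subproblems combine into a feasible solution of the same total cost.

**Lemma 16.** *For some guess, the optima of the two subproblems sum to at most $1+2\beta R$ times the optimum of the given subproblem.*

*Proof.* Fix an optimal solution and a type. Call a candidate *crossing* if its chosen option ends after $M$. Let there be $s$ crossing candidates, and let $q=\lfloor\beta s\rfloor$. Sort their chosen ends in non-decreasing order. The marks are the ends of rank $q+1,2(q+1),\dots$. There are at most $s/(q+1)\le1/\beta$ of them.

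Take the shortest prefix that contains $2q$ non-crossing candidates, or all candidates if there is no such prefix. Switch its non-crossing candidates to their longest options. Their old options had no links, so no counter loses anything. The cost rises by at most $2\beta R$ times the cost of the crossing candidates.

Let each new counter demand exactly what it receives in the resulting solution. Divide the old counter demands so that both sides meet their share. All demands before $M$ are still met.

Now consider a time $t\in[M,b)$. The contribution of an item at $t$ is lost only if the item is a candidate outside the prefix, its chosen end $e$ exceeds $t$, and there is no mark in $(t,e]$. These ends have consecutive ranks, none divisible by $q+1$. So there are at most $q$ such items.

If there is one, the prefix contains $2q$ switched items. By the sorting, each now ends after $t$, and none covered $t$ before. In every coordinate, each has at least half the size of any lost item. They make up for the loss. Applying this argument to every type proves the lemma. ∎

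The recursion has depth $\lceil\log_2T\rceil$, so it loses a factor of at most $e^{2\varepsilon}$. Each subproblem has $(\log nT)^{O(1)}$ counters, and all relevant sums of sizes are integers bounded by $(nT)^{O(1)}$. Hence each split has $2^{(\log nT)^{O(1)}}$ possible guesses. We try all of them and keep the cheapest feasible result.

If $b-a=1$, we solve the subproblem exactly by dynamic programming over the items. The state records the contributions to the single time unit and to all counters, so the same time bound applies. Rescaling $\varepsilon$ gives our last result.

**Theorem 17.** *For every fixed $m$ and $\varepsilon>0$, concurrent open shop with $m$ machines, identical release dates and arbitrary non-decreasing costs has a $(1+\varepsilon)$-approximation whose running time is $2^{(\log nT)^{O(1)}}$ times a polynomial in the input length. For $m=2$ and unary input, the problem thus has a QPTAS, and by Theorem 13 it has no PTAS unless ETH fails.*
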